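# Recovering Causal Effects from Confounding and Selection Biases without a Causal Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

The known complete criteria for removing confounding and selection biases start from a causal diagram that shows how units enter the sample. We solve the problem without the diagram. The input is a biased sample and, optionally, a census of baseline variables. The causal order of the other variables, the latent confounders and the causes of selection are all unknown, and selection may depend on treatments and outcomes. Under faithfulness, we give a necessary and sufficient condition for a causal effect in the *whole population* to be recoverable by any method, together with a formula for it. The condition can hold with no external data at all, but only if a certain graph of the sample is not chordal. Finally, we prove that deciding the condition is coNP-complete, and identify cases in which its hard part becomes tractable.

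## Introduction

Estimating the effect of an action from observational data faces two obstacles. *Confounding bias* comes from common causes of the action and the outcome. *Selection bias* comes from the process that decides who is observed. Correa and Bareinboim (2017) characterized when covariate adjustment overcomes both, for instance through

$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid \mathbf x,\mathbf z,S{=}1)P(\mathbf z),\tag{1}$$

where $S{=}1$ indicates membership in the sample and $P(\mathbf z)$ comes from a census. Their criteria are read off a diagram that contains $S$. So are the earlier conditions of (Bareinboim, Tian, and Pearl 2014) and the later ones of (Correa, Tian, and Bareinboim 2018; 2019). Yet Correa and Bareinboim also stress that the causes of selection are usually unknown.

To see the difficulty, let $T_1$ be a census variable with $T_1\to X\to Y$. If $T_1\to S$, the effect is $P(y\mid x,S{=}1)$. If instead $Y\to S$, it is not recoverable, and the independences are the same. Now suppose that the sampling rate also varies with a second census variable $T_2$, which is independent of $Y$ in the sample. Then $Y\to S$ is excluded, because selection would have made $T_2$ and $Y$ dependent. The data therefore say something about where $S$ is. We determine exactly when they say enough.

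Much is known about inference without a diagram. In the absence of selection, the algorithm IDP is complete for identification from a partial ancestral graph, or PAG (Jaber, Zhang, and Bareinboim 2019). Chen and Mooij (2026) obtained a complete algorithm under selection, but its target is the effect *among the selected units*. Auxiliary variables such as $T_2$ have been used to test for confounding (Entner, Hoyer, and Spirtes 2013) and for selective missingness (Chen, Malinsky, and Bhattacharya 2023; Huber, Kloiber, and Lafférs 2024). The latter two works give sufficient conditions, and assume a causal order and designated instruments.

We allow arbitrary sets of treatments and outcomes, and solve the following problems:

1. **Recoverability with external data:** Given $P(\mathbf v\mid S{=}1)$ and a census $P(\mathbf t)$, when do the testable independences guarantee that $P(\mathbf y\mid do(\mathbf x))$ is determined, and by what formula?
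2. **Recoverability without external data:** Can the biased sample alone determine a population effect?
3. **Finding the variables exposed to selection:** How hard is it to check the resulting condition?

## Preliminaries

The measured variables $\mathbf V$ are divided into the census variables $\mathbf T$, possibly none, and the rest $\mathbf N$. The sets $\mathbf X,\mathbf Y\subseteq\mathbf N$ are disjoint, and $\mathbf Y\ne\emptyset$. Every node counts as its own ancestor.

A *diagram* $G$ is an acyclic graph over $\mathbf V\cup\{S\}$ with directed and bidirected edges, in which $S$ has no children and there is no arrowhead at $\mathbf T$. A *compatible model* is a structural causal model (Pearl 2000) with the following properties:

- Each variable of $\mathbf N\cup\{S\}$ is a function of its parents and of mutually independent latent variables. Two variables share a latent only if a bidirected edge joins them.
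- The vector $\mathbf T$ has an arbitrary distribution and is independent of the latents.
- Measured variables have finite domains, and $P(\mathbf v,S{=}1)>0$.

This form covers any census whose variables are not effects of $\mathbf N$, such as age and sex. One writes the latents as functions of $\mathbf T$ and fresh noise, which changes neither the data nor the effects. Doing so may add edges, and faithfulness below refers to the resulting diagram.

A walk is *open* given a set if its colliders are in the set and its other interior nodes are not. We write $(a\perp b\mid\mathbf Z)$, and call this a *separation*, if no walk between $a$ and $b$ is open given $\mathbf Z\cup\{S\}$. This is d-separation with $S$ always conditioned on. We use the same definition in graphs that lack $S$ or have undirected edges.

The *data* are $P(\mathbf v\mid S{=}1)$ and $P(\mathbf t)$. They determine the *standardized sample*

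$$P^*(\mathbf v)\propto P(\mathbf v\mid S{=}1)/P(\mathbf t).$$

This is the sample that the same model would produce if $\mathbf T$ were uniform, so it satisfies the separations of $G$.

**Definition 1 (Pattern).** The pattern $\Pi$ of $G$ consists of its separations over $\mathbf V$ and the set $\mathbf T_S=\mathbf T\cap An(S)$. A compatible model is *faithful* if the independences of $P^*$ are exactly these separations, and $P(\mathbf t\mid S{=}1)/P(\mathbf t)$ varies with exactly the variables in $\mathbf T_S$.

The pattern of a faithful model can thus be read from its data. We fix $\Pi$, and call a diagram *consistent* if it has this pattern.

**Definition 2 (Recoverability).** $P(\mathbf y\mid do(\mathbf x))$ is *recoverable from* $\Pi$ if any two faithful models of consistent diagrams that agree on the data also agree on the effect.

Faithfulness excludes a sample formed by separate filters that act independently on unrelated inputs. Some such assumption is unavoidable. If further selection nodes could be added freely, as in the usual semantics of PAGs, an edge $Y\leftrightarrow S'$ would be invisible and no population effect would be recoverable (see Lemma 6).

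We use four published results. The first two hold with any number of conditioned sinks in place of $S$.

**F1** (Richardson 2003). The *augmented graph* joins all pairs within each c-component (bidirected component) taken together with its parents. For a DAG, this is the moral graph. We have $(a\perp b\mid\mathbf Z)$ if and only if $\mathbf Z\cup\{S\}$ separates $a$ from $b$ in the augmented graph of $G[An(\{a,b,S\}\cup\mathbf Z)]$. Hence conditioning on an ancestor of $S$ preserves a separation. Also, a separable pair $a,b$ is separated by the other measured ancestors of $\{a,b,S\}$.

**F2** (Richardson and Spirtes 2002). $G$ has the same separations as its maximal ancestral graph (MAG). The MAG joins the inseparable pairs $u,v$, with an arrowhead at $v$ exactly when $v\notin An(\{u,S\})$. Whether two MAGs have the same separations can be tested in polynomial time (Ali, Richardson, and Spirtes 2009).

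**F3** (Jaber, Zhang, and Bareinboim 2019). Consider the PAG of a Markov equivalence class of graphs without selection. IDP either returns an expression for an effect that is valid throughout the class, or fails. If it fails, the effect is not identifiable in some graph of the class. Non-identifiability in a given graph is decidable in polynomial time, and is witnessed by two positive models with finite domains (Huang and Valtorta 2006).

**F4** (Zhang 2008, Lemma B.1). A path in a PAG is *possibly directed* if none of its arrowheads points back toward its start. Every such path has a subsequence with the same ends that is possibly directed and *uncovered*, meaning that nodes two steps apart are non-adjacent.

## Selection Bias without a Diagram

We first find the part of the sample in which the causes of selection can lie. Let $\Sigma$ be the undirected graph joining the pairs that $\Pi$ never separates. Let $Nb[v]$ consist of $v$ and its neighbors in $\Sigma$.

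**Definition 3 (Base Graph).** The *base* $\mathbf B$ is the set of $u\in\mathbf V$ such that $(a\perp b\mid\mathbf Z)$ implies $(a\perp b\mid\mathbf Z\cup\{u\})$ whenever $a,b\ne u$. The *base graph* is $H=\Sigma[\mathbf B]$.

**Lemma 1 (Base).** *In every consistent diagram, $\mathbf B$ contains $\mathbf T$ and the measured ancestors of $S$, and is closed under ancestors. There is a MAG $H\cup L$ with skeleton $\Sigma$ and the separations of $\Pi$, where $L$ consists of directed and bidirected edges with no arrowhead at $\mathbf B$. The separations of $\Pi$ over $\mathbf B$ are those of $H$.*

We fix one such $L$. The proof shows how to compute $\mathbf B$ and $L$ from any MAG learned from $P^*$.

To *peel* a node is to delete it at a time when its remaining neighbors are pairwise adjacent. Only nodes outside $\mathbf T$ may be peeled. A node that can be peeled stays so after other deletions, so all maximal peelings of $H$ leave the same set. We write this set as $\mathbf I=\mathbf T\cup\mathbf C$, call $\mathbf C\subseteq\mathbf N$ the *core*, and put $\mathbf R=\mathbf V\setminus\mathbf I$.

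Suppose $\mathbf W'\setminus\mathbf W$ is peeled from $H[\mathbf W']$. We write $O(\mathbf W',\mathbf W)$ for the deleted edges, each directed toward the end that was peeled first.

**Definition 4 (Explanation).** An explanation over $\mathbf W$, where $\mathbf T\subseteq\mathbf W\subseteq\mathbf B$, is a DAG $E$ on $\mathbf W\cup\{S\}$ such that:

(i) $S$ has no children, $\mathbf T$ has no parents, and the ancestors of $S$ in $\mathbf W$ are $(\mathbf W\setminus\mathbf T)\cup\mathbf T_S$.

(ii) The moral graph of $E$, with $S$ deleted, is $H[\mathbf W]$.

(iii) $\mathbf B\setminus\mathbf W$ can be peeled from $H$.

The *family* of $k\in\mathbf W\setminus\mathbf T$ is $\{k\}\cup Pa(k)$. The family of $S$ is $Pa(S)$.

By (iii), $\mathbf W\supseteq\mathbf I$. By (ii), every family is a clique of $H$.

**Definition 5 (Suspect).** A variable $v\in\mathbf N$ is a suspect if $Nb[v]$ contains a family of some explanation.

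In particular, every node of $\mathbf W\setminus\mathbf T$ is a suspect, and so is every node of the core. The proofs show that the suspects are the variables of $\mathbf N$ that, in some consistent diagram, are ancestors of $S$ or share a latent with one.

**Definition 6 (Core PAG).** Let $J=O(\mathbf B,\mathbf I)\cup L$, viewed as a graph over $\mathbf V$. Form $J^*$ by giving each node of $\mathbf I$ two new auxiliary parents that have no other edges. The core PAG $\mathcal P$ is the PAG of $J^*$.

The graph $J^*$ has no selection node. Its auxiliary parents record that nothing else points into $\mathbf I$. By Lemmas 2 and 3 in the Appendix, $\mathcal P$ depends only on $\Pi$.

## Generalized Recovery with External Data

**Definition 7 (Diagram-Free Recovery Criterion).** The pattern $\Pi$ satisfies the criterion relative to $\mathbf X,\mathbf Y$ if:

(a) Every possibly directed path in $\mathcal P$ from a suspect to $\mathbf Y$ contains a node of $\mathbf X$. Paths of length zero count.

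(b) IDP identifies the effect of $\mathbf X\cup\mathbf I$ on $\mathbf Y$ in $\mathcal P$.

Let $Q$ be the distribution in which $\mathbf I$ and the auxiliary nodes are independent and uniform, and $\mathbf R$ follows $P(\mathbf r\mid\mathbf i,S{=}1)$. When (b) holds, let $f(\mathbf y,\mathbf x,\mathbf t,\mathbf c)$ be the expression returned by IDP, evaluated at $Q$.

**Theorem 1 (Diagram-Free Recovery Formula).** *The effect $P(\mathbf y\mid do(\mathbf x))$ is recoverable from $\Pi$ if and only if $\Pi$ satisfies Def. 7. In that case, in every model compatible with any consistent diagram,*

$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf t}f(\mathbf y,\mathbf x,\mathbf t,\mathbf c)\,P(\mathbf t),\tag{2}$$

*where $\mathbf c$ is any value of the core that agrees with $\mathbf x$.*

The proof is in the Appendix. Condition (a) deals with selection, and (b) with the confounding that remains once the core is held fixed. Def. 2 places no restriction on the estimator. The theorem therefore says that one strategy is complete: identify the effect inside the sample, one census stratum at a time, and then average over the census as in Eq. (1). Knowing $P(S{=}1)$ does not help, since our counterexamples agree on it.

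As an example in which the treatment affects selection, let $\mathbf T=\{T_1,T_2,Z\}$ and let the unknown diagram be

$$T_1\to X\to Y,\qquad X\to S\leftarrow T_2,\qquad Z\to X,\quad Z\to Y,\quad Z\to S.$$

Here $\mathbf B=\mathbf V$, and $H$ consists of the triangles $XZT_1$, $XZT_2$ and $XZY$. The core is $\{X\}$.

In any explanation, $T_1$ and $Z$ need a common child, and $T_2$ and $Z$ need a different one. These children must be $X$ and $S$, in either order. Hence $Y$ is a parent of neither, and no family lies inside $Nb[Y]=\{X,Y,Z\}$. The criterion holds, and Eq. (2) becomes Eq. (1). Adjustment is justified even though the pattern does not reveal which of $T_1,T_2$ affects the treatment. If $T_2$ is removed, $Y$ becomes a suspect and the effect is not recoverable.

## Recovery without External Data

Zhang (2008) observed that non-chordal structure can reveal the presence of selection, a point that Correa and Bareinboim (2017) mention in a footnote. Theorem 1 turns this means of detection into a means of recovery.

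**Corollary 1.** *Let $\mathbf T=\emptyset$. If $H$ is chordal, no effect is recoverable. If $H$ is not chordal, no variable $v$ with $Nb[v]\cap\mathbf B=\emptyset$ is a suspect.*

*Proof.* A graph can be peeled completely if and only if it is chordal (Fulkerson and Gross 1965). In that case the isolated node $S$ is an explanation with an empty family. Every variable is then a suspect, and (a) fails. Otherwise every explanation has $\mathbf W\neq\emptyset$, so every family is a nonempty subset of $\mathbf B$. □

The second case does yield recoverable effects. Consider

$$W_1\to W_2\to W_3\to S,\qquad W_1\to W_4\to S,\qquad W_1\to X\leftarrow W_5,\qquad X\to Y.$$

The base graph is the chordless cycle $W_1W_2W_3W_4$ plus the isolated node $W_5$. Since $Nb[Y]=\{X,Y\}$, condition (a) holds. IDP then gives $P(y\mid do(x))=P(y\mid x,S{=}1)$. This conclusion about the population uses no diagram, no causal order and no unbiased observation.

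## Finding the Suspects

Once the suspects are known, checking Def. 7 takes a reachability search and one run of IDP. Def. 5 quantifies over all explanations, but in several cases the search can be avoided. The case $\mathbf C=\emptyset$ includes every diagram in which no variable of $\mathbf N$ is an ancestor of $S$, whether or not the analyst knows this.

**Theorem 2 (Tractable Cases).** *Let $v\in\mathbf N$.*

*(i) If $Nb[v]\cap\mathbf B\subseteq\mathbf T$, then $v$ is a suspect if and only if $\mathbf C=\emptyset$ and $\mathbf T_S\subseteq Nb[v]$.*

*(ii) If $\mathbf C=\emptyset$, then $v$ is a suspect if and only if $Nb[v]$ contains $\mathbf T_S$ or meets a connected component of $H-\mathbf T$ whose set of neighbors in $\mathbf T$ is $\mathbf T_S$.*

*(iii) If $H$ has bounded treewidth, the suspects can be found in polynomial time.*

*Proof.* (i) A family inside $\mathbf T$ must be $Pa(S)$. This forces $\mathbf W=\mathbf T$ and $Pa(S)=\mathbf T_S$. By Lemma 5(i), such an explanation exists exactly when $\mathbf C=\emptyset$.

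(ii) By the explanation just described, $\mathbf T_S$ is a family, and $H[\mathbf T]$ is a clique on $\mathbf T_S$ plus isolated nodes. If $\mathbf T_S=\emptyset$, both sides of the claim hold, so assume otherwise.

Let $\Lambda$ be a component of $H-\mathbf T$ and let $O=O(\mathbf B,\mathbf T)$. Peeling any but the last node of $\Lambda$ leaves the rest connected, with the same neighbors in $\mathbf T$. Hence the last node $u_1$ has all these neighbors as parents in $O$, and they form a clique. Moreover, $u_1$ is an ancestor in $O$ of all of $\Lambda$.

Suppose this clique is $\mathbf T_S$, and let $u\in\Lambda$. Restrict $O$ to $\mathbf T\cup An_O(u)$ and add $u\to S$. Parent sets in $O$ are cliques, and the omitted nodes can be peeled in their original order. This is therefore an explanation, and it has the family $\{u\}$.

Conversely, let an explanation have $\mathbf W\ne\mathbf T$. Each node of $\mathbf W\setminus\mathbf T$ has a directed path to the clique $Pa(S)\setminus\mathbf T$, so all these nodes lie in one component $\Lambda$. Every family meets $\Lambda$, and every node of $\mathbf T_S$ has a neighbor in it. The neighbors of $\Lambda$ in $\mathbf T$ form a clique, so they are exactly $\mathbf T_S$.

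(iii) An explanation is given by the sets $\mathbf W$ and $Pa(S)$ and by a set of arcs in the symmetric digraph of $H$. Def. 4(iii) says that each nonempty $\mathbf Z\subseteq\mathbf B\setminus\mathbf W$ has a node that can be peeled from $H[\mathbf W\cup\mathbf Z]$. This and the other requirements are expressible in monadic second-order logic with edge sets. Such properties are decidable in polynomial time on graphs of bounded treewidth (Courcelle 1990). □

In general no efficient criterion exists unless P = NP. The reason is akin to the hardness of recognizing moral graphs (Verma and Pearl 1993), although here one explanation is supplied with the input.

**Theorem 3 (Complexity).** *Given a diagram $G$ and sets $\mathbf X,\mathbf Y$, deciding whether $P(\mathbf y\mid do(\mathbf x))$ is recoverable from the pattern of $G$ is coNP-complete. This holds even for one treatment, one outcome and no bidirected edges in $G$.*

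## Conclusions

Def. 7 and Thm. 1 characterize the population effects that can be recovered under confounding and selection when the diagram is unknown. Cor. 1 shows that, without a census, selection bias can be overcome only if it can be detected. Thms. 2 and 3 describe the cost of applying the criterion.

The results assume faithfulness with a single selection node, and a census of variables that are not effects of the other measured variables. As usual in nonparametric identification, they concern all distributions with a given pattern. A particular distribution may carry further information, for example through rank conditions.

## Appendix

We first describe the consistent diagrams, then construct counterexamples, and finally prove Thms. 1 and 3.

*Proof (of Lemma 1).* A node of $\mathbf T$ is never a collider, so it is in $\mathbf B$. Measured ancestors of $S$ are in $\mathbf B$ by F1.

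Give a node $u$ a new child $u'$ that is always conditioned on. We claim that the separations are unchanged if and only if $u\in\mathbf B$. If they are unchanged, then $u\in\mathbf B$ by F1.

Conversely, let $u\in\mathbf B$. Suppose that $(a\perp b\mid\mathbf Z)$ holds in $G$ but an open walk appears in the new graph. The walk visits $u'$, so $u\notin\mathbf Z$. Remove everything between its first and last visits to $u$. The result is a walk in $G$. It is open given $\mathbf Z\cup\{u\}$ if $u$ is a collider on it, and given $\mathbf Z$ otherwise. Both are impossible, which proves the claim.

Add such children for all $u\in\mathbf B$, one at a time. The separations do not change, so by F1 every ancestor of $\mathbf B$ is in $\mathbf B$. By F2, the MAG of the resulting graph has the form $H\cup L$. A walk in it that leaves $\mathbf B$ and returns has a collider outside $\mathbf B$. This gives the last statement.

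By F2, the claim is a polynomial-time test for membership in $\mathbf B$. It applies to any MAG with the separations of $\Pi$, once each undirected edge is replaced by a conditioned common child. □

For node sets $\mathbf W\subseteq\mathbf V'$, call a graph *upper* if its nodes are $\mathbf W$ and possibly some nodes outside $\mathbf V'$. Call a graph *lower* if it is acyclic over $\mathbf V'$, has only directed and bidirected edges, and has no arrowhead at $\mathbf W$.

**Lemma 2 (Gluing).** *Let $K,K'$ be upper and $J_1,J_2$ lower.*

*(i) If $K$ and $K'$ have the same separations over $\mathbf W$, then $K\cup J_1$ and $K'\cup J_1$ have the same separations over $\mathbf V'$.*

*(ii) If $J_1$ and $J_2$ have the same separations, so do $K\cup J_1$ and $K\cup J_2$.*

*(iii) If $K\cup J_1$ and $K'\cup J_2$ have the same separations over $\mathbf V'$, so do $J_1$ and $J_2$.*

*Proof.* For (i) and (ii), take a walk in $K\cup J_1$ that is open given $\mathbf Z$. Wherever it uses a lower edge at a node of $\mathbf W$, that node carries a tail and so is not in $\mathbf Z$.

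(i) Replace each maximal upper piece with distinct ends by an open walk in $K'$. Delete those with equal ends. The walk stays open.

(ii) Call a statement $(a\perp b\mid\mathbf Z)$ *full* if $\mathbf Z\supseteq\mathbf W\setminus\{a,b\}$. We only use agreement on full statements. Cut the lower stretches of the walk at every visit to $\mathbf W$.

A piece with distinct ends remains open when the other nodes of $\mathbf W$ are conditioned on. So $J_2$ also has such a walk. A shortest one has no interior node in $\mathbf W$, and can be substituted.

A piece from $p\in\mathbf W$ back to $p$ shows that $p$ is an ancestor of some $c\in\mathbf Z\setminus\mathbf W$. This is equivalent to $p$ and $c$ being connected given $\mathbf W\setminus\{p\}$, so it also holds in $J_2$. There, follow a directed path from $p$ to its first node in $\mathbf Z$ and return.

(iii) Consider a full statement with $b\notin\mathbf W$. An open walk from $b$ can enter $\mathbf W$ only at $a$. The upper graph is therefore irrelevant, and $J_1,J_2$ agree on the statement.

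Now let $a,b\in\mathbf W$, and suppose a full statement $(a\perp b\mid\mathbf Z)$ holds in $J_1$. We show that it holds in $J_2$ by induction on $|\mathbf Z\setminus\mathbf W|$, the case zero being clear. Choose $c\in\mathbf Z\setminus\mathbf W$ with no other descendant in $\mathbf Z$ in $J_1$, and let $\mathbf Z'=\mathbf Z\setminus\{c\}$.

Since $c$ is not an ancestor of $\{a,b\}\cup\mathbf Z'$, we have $(a\perp b\mid\mathbf Z')$ in $J_1$. Open walks to $c$ from both $a$ and $b$ would collide at $c$, so we may assume $(a\perp c\mid\mathbf Z')$. As $b$ is never a collider, $(a\perp c\mid\mathbf Z'\cup\{b\})$ follows. The first and last of these statements hold in $J_2$, by induction and by the previous case. Contraction and weak union give $(a\perp b\mid\mathbf Z)$ in $J_2$.

By symmetry the graphs agree on all full statements. The proof of (ii), with $K$ edgeless, completes the argument. □

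**Lemma 3 (Peeling).** *(i) $H[\mathbf W]\cup O(\mathbf W',\mathbf W)$ has the separations of $H[\mathbf W']$.*

*(ii) $H[\mathbf I]\cup J$ has the separations of $\Pi$. For every explanation $E$ over $\mathbf W$, the diagram $G_E=E\cup O(\mathbf B,\mathbf W)\cup L$ is consistent.*

*Proof.* (i) By induction and Lemma 2(i), it suffices to treat one peeled node $u$. Its neighbors are pairwise adjacent. In either graph, an open walk through $u$ can therefore be shortened to bypass it, and the orientation of its edges does not matter.

(ii) By (i) and Lemma 2(i), $H[\mathbf W]\cup O(\mathbf B,\mathbf W)\cup L$ has the separations of $H\cup L$. Taking $\mathbf W=\mathbf I$ gives the first claim. By F1, $E$ has the separations of $H[\mathbf W]$, so Lemma 2(i) gives the second. □

The next construction absorbs conditioning into the latents. It is related to the conditioning operation of (Chen, Zoeter, and Mooij 2024).

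Let $G$ be consistent, and put $\mathbf W=\mathbf T\cup(An(S)\setminus\{S\})$. Let $\mathbf D_1,\dots,\mathbf D_m$ be the c-components of $G[An(S)\setminus\mathbf T]$. For each $j$, define:

- $\mathbf F_j=(\mathbf D_j\cup Pa(\mathbf D_j))\setminus\{S\}$;
- $k_j$, the last node of $\mathbf D_j$ in a fixed topological order;
- $\mathbf A_j$, the nodes of $\mathbf V\setminus\mathbf W$ with a bidirected edge to $\mathbf D_j$.

Let $E$ have the directed edges of $G[\mathbf W\cup\{S\}]$, together with all edges from $\mathbf F_j\setminus\{k_j\}$ to $k_j$. Let $G^c$ have the edges of $G[\mathbf V]$ with no arrowhead at $\mathbf W$, all directed edges from $\mathbf F_j$ to $\mathbf A_j$, and all bidirected edges within each $\mathbf A_j$.

**Lemma 4 (Normal Form).** *$E$ is an explanation and $E\cup G^c$ is consistent. Every node of $\mathbf W\setminus\mathbf T$ or of some $\mathbf A_j$ is a suspect.*

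*Proof.* Def. 4(i) is clear. The moral graph of $E$ is the augmented graph of $G[\mathbf W\cup\{S\}]$. By F1, two nodes of $\mathbf W$ are adjacent there exactly when they are inseparable. This is Def. 4(ii).

Order $\mathbf B$ topologically with $\mathbf W$ first. Suppose $u\in\mathbf B\setminus\mathbf W$ had two earlier neighbors $a,b$ that are non-adjacent in $H$. By F1, they would be separated by the other measured ancestors of $\{a,b,S\}$. This set lies in $\mathbf B$ and omits $u$. By Lemma 1, that contradicts the path $a-u-b$ in $H$. So $\mathbf B\setminus\mathbf W$ can be peeled in reverse order, which is Def. 4(iii).

The graphs $G$ and $E\cup G^c$ have the same ancestral sets containing $S$. Restrict both to such a set, and let $\mathbf D$ be a c-component of $G$ outside $\mathbf T$. If $\mathbf D$ is some $\mathbf D_j$, then $\mathbf D\cup Pa(\mathbf D)$ is the family of $k_j$, apart from $S$. Otherwise the part of $\mathbf D$ in $\mathbf V\setminus\mathbf W$ is a c-component of $G^c$. Together with its parents in $G^c$, that part equals $(\mathbf D\cup Pa(\mathbf D))\setminus\{S\}$. Every family of $E$ lies in one of these sets. Thus the augmented graphs agree after $S$ is deleted, and F1 gives consistency.

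Finally, a node of $\mathbf A_j$ has all of $\mathbf F_j$ as parents in a consistent diagram, and $\mathbf F_j$ is the family of $k_j$. □

**Lemma 5 (Reduction to the Core).** *(i) There is an explanation $E_0$ over $\mathbf I$.*

*(ii) In every graph Markov equivalent to $J^*$, each auxiliary node is adjacent only to its node of $\mathbf I$. The subgraph $J'$ induced on $\mathbf V$ has no arrowhead at $\mathbf I$, and $E_0\cup J'$ is consistent.*

*Proof.* (i) By Lemma 4, an explanation over some $\mathbf W$ exists. If $\mathbf W\ne\mathbf I$, some $u$ can be peeled from $H[\mathbf W]$. Let $c$, possibly $S$, be the last child of $u$ in a topological order. Every other neighbor of $u$ in $H[\mathbf W]$ precedes $c$. Delete $u$ and make these neighbors parents of $c$.

The new family of $c$ is the neighborhood of $u$, which is a clique. Hence no moral edge among the remaining nodes is gained or lost. The remaining ancestors of $S$ are also unchanged. We obtain an explanation over $\mathbf W\setminus\{u\}$, and repeat.

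(ii) Let $p,p'$ be the auxiliary parents of $i$. In $J^*$ they are marginally separated, connected given $i$, and separated from all other nodes given $i$. In any equivalent graph, therefore, each is adjacent only to $i$, with an arrowhead at $i$. An edge from another node $w$ with an arrowhead at $i$ would connect $p$ and $w$ given $i$, so none exists. By Lemma 2(iii), $J'$ has the separations of $J$. By Lemma 2(i) and (ii), $E_0\cup J'$ has those of $H[\mathbf I]\cup J$. □

The next counterexample is of the same kind as the binary chains of (Correa and Bareinboim 2017).

**Lemma 6 (Tilted Chain).** *Suppose a diagram has a path within $\mathbf N\cup\{S\}$ of the form*

$$Y'\leftarrow\cdots\leftarrow v\to\cdots\to S\qquad\text{or}\qquad Y'\leftarrow\cdots\leftarrow v\leftrightarrow k\to\cdots\to S,$$

*where $Y'\in\mathbf Y$ and the segment from $v$ to $Y'$ avoids $\mathbf X$. We allow $v=Y'$ and $k=S$. Then two compatible models agree on the data and disagree on the effect.*

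*Proof.* Replace the bidirected edge, if present, by a latent parent. List the nodes of the path other than $S$ as $Z_0,\dots,Z_\ell=Y'$, where $Z_0$ is the parent of $S$. Give them values $\pm1$, and let all other measured variables be independent fair coins.

In the first model, the $Z_i$ form a symmetric Markov chain with correlation $1/2$ between neighbors. Units are selected with probability $1/2$. In the second, the law of the chain is multiplied by $1+z_0/3$, and units are selected with probability $1/(2+2z_0/3)$. The new law is still a Markov chain, so it factorizes along a path without colliders.

Both models have the same $P(\mathbf v,S{=}1)$ and $P(\mathbf t)$. In neither does $do(\mathbf x)$ affect $Y'$. The mean of $Y'$ is $0$ in the first and $2^{-\ell}/3$ in the second. □

**Lemma 7 (Faithful Counterexamples).** *If two models compatible with a consistent diagram $G$ agree on the data and disagree on the effect, then the effect is not recoverable from $\Pi$.*

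*Proof.* First, $G$ has a faithful model. Take binary variables, one latent per bidirected edge, and independent census variables. Each required dependence fails only on the zero set of a nonzero polynomial in the parameters (Meek 1995). By the symmetry between the values of $S$, this is also true of dependence at $S{=}1$. Choose positive rational parameters outside these zero sets. Then split the values of each census variable into equally likely copies, so that $\mathbf T$ is uniform and $P^*$ is the sample itself.

Run this model independently alongside each of the two given models. Each measured variable becomes a pair, and a unit is selected when both components select it. The data, the standardized sample and the effect all factor over the two components. The products therefore agree on the data and disagree on the effect. They are compatible with $G$ and inherit every dependence of the faithful component, so they are faithful. □

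*Proof (of Theorem 1).* **(If)** Assume (a) and (b). Let $M$ be compatible with a consistent diagram $G$, and use the notation of Lemma 4. Put

$$J_1=O(\mathbf W,\mathbf I)\cup G^c.$$

By Lemmas 2(i), 3(i) and 4, $H[\mathbf I]\cup J_1$ has the separations of $\Pi$. By Lemma 2(iii) and (ii), $J_1$ with auxiliary parents added is Markov equivalent to $J^*$. So it belongs to the class of $\mathcal P$.

Let $\mathbf Y^+$ be the nodes of $\mathbf N$ that have a directed path to $\mathbf Y$ in $G$ avoiding $\mathbf X$. We claim that $\mathbf Y^+$ is disjoint from $\mathbf W\cup\bigcup_j\mathbf A_j$. Otherwise, take the last node of that union on such a path. It is a suspect by Lemma 4. The rest of the path lies in $G^c$, so it is possibly directed in $\mathcal P$. This contradicts (a).

We now build a model $M_1$ for $J_1$ in which $\mathbf R$ follows $P(\mathbf r\mid\mathbf i,S{=}1)$. Let $\mathbf I$ be uniform. Generate each $u\in\mathbf W\setminus\mathbf I$ from $P^*(u\mid pa_{J_1}(u))$, using private noise. By Lemma 1, the parents of $u$ separate it from the other nodes that remain when it is peeled. These nodes include all of $\mathbf T$, and $P^*$ agrees with $P(\cdot\mid S{=}1)$ given $\mathbf T$. Hence $\mathbf W\setminus\mathbf I$ has the required law given $\mathbf I$.

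Let $\mathbf U_j$ be the latents of $M$ with a child in $\mathbf D_j$. These sets are disjoint. Given $\mathbf T$, the event $\{\mathbf W=\mathbf w,S{=}1\}$ is an intersection of one event for each $j$. The $j$th event involves only $\mathbf U_j$ and the values of $\mathbf F_j$. After conditioning on the intersection:

- the blocks $\mathbf U_j$ and the other latents remain independent;
- the other latents keep their distributions;
- the law of $\mathbf U_j$ depends on $\mathbf w$ only through $\mathbf F_j$.

Represent this last law as $\mathbf U_j=\phi_j(\mathbf F_j,U_j')$, with fresh noise $U'_j$. Substitute it into the equations of $M$ for $\mathbf V\setminus\mathbf W$. Only the equations of the sets $\mathbf A_j$ change, and the result is compatible with $G^c$. This completes $M_1$.

With independent auxiliary nodes added, $M_1$ has distribution $Q$. By F3, $f$ is the effect of $\mathbf X\cup\mathbf I$ on $\mathbf Y$ in $M_1$. By the claim, the nodes of $\mathbf Y^+$ have the same equations and latent distributions in $M_1$ as in $M$. Their parents lie in $\mathbf Y^+\cup\mathbf X\cup\mathbf T$. Therefore

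$$f(\mathbf y,\mathbf x,\mathbf t,\mathbf c)=P(\mathbf y\mid do(\mathbf x),\mathbf t),$$

and averaging over $\mathbf t$ gives Eq. (2).

**(Only if)** We consider the two conditions in turn.

*Case 1: (a) fails.* By F4, there is an uncovered possibly directed path $v_0,\dots,v_n$ from a suspect to $\mathbf Y$ that avoids $\mathbf X$. Take a shortest one, so that $v_1,\dots,v_n$ are not suspects. By Lemma 5(ii), these nodes lie in $\mathbf R$. Let $E$ be an explanation over some $\mathbf W$ in which a node $k$ has a family $\mathbf F\subseteq Nb[v_0]$. Then $v_1,\dots,v_n\notin\mathbf W$.

We compare $\mathcal P$ with the consistent diagram $G_E$ of Lemma 3. The graph $J^*$ is a MAG, and it agrees with $\Sigma$ on every pair of measured nodes not contained in $\mathbf I$. Likewise, $G_E$ has exactly one edge for each edge of $\Sigma$ not contained in $\mathbf W$.

Suppose $u\notin\mathbf W$ is a collider in $G_E$ between two nodes that are non-adjacent in $\Sigma$. Then $u$ lies in no set that separates them. So it is also a collider between them in $H[\mathbf I]\cup J$, and both arrowheads appear in $\mathcal P$. We refer to this observation as $(\ast)$.

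If $n\geq1$, we show that $v_0\to v_1$ in $G_E$. This is immediate if $v_0\in\mathbf W$. Otherwise all nodes of $\mathbf F$ are parents of $v_0$. Since $v_1$ is not a suspect, some $c\in\mathbf F$ is not in $Nb[v_1]$. An arrowhead at $v_0$ on the edge to $v_1$ would then appear in $\mathcal P$ by $(\ast)$, which is impossible on a possibly directed path. Applying $(\ast)$ to the successive triples of the uncovered path gives $v_0\to v_1\to\cdots\to v_n$ in $G_E$.

If $v_0\in\mathbf W$, it has a directed path to $S$ in $E$. Then $G_E$ contains a path of the first form in Lemma 6.

If $v_0\notin\mathbf W$, add the edge $v_0\leftrightarrow k$ to $G_E$. The node $k$ has no other bidirected edge, and its family consists of parents of $v_0$. So no augmented graph in F1 changes, except at $S$. The new diagram is consistent and contains a path of the second form.

In both situations, Lemmas 6 and 7 show that the effect is not recoverable.

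*Case 2: (a) holds and (b) fails.* By F3, some graph equivalent to $J^*$ has two positive models with the same distribution and different effects of $\mathbf X\cup\mathbf I$ on $\mathbf Y$. Let $J'$ be its subgraph on $\mathbf V$. By Lemma 5(ii), the equations of $\mathbf R$ involve only $\mathbf V$ and latents private to $\mathbf R$. Thus they give the same $P(\mathbf r\mid\mathbf i)$ in both models.

Keep these equations, and let $\mathbf C$ and $S$ be independent and uniform. For any common choice of $P(\mathbf t)$, we obtain two models of the consistent diagram $E_0\cup J'$ with the same data.

The nodes of $\mathbf C$ are suspects. By (a), every directed path in $J'$ from $\mathbf C$ to $\mathbf Y$ meets $\mathbf X$. Hence the effects of $\mathbf X\cup\mathbf I$ do not depend on the value of $\mathbf C\setminus\mathbf X$, and the two models disagree on some $P(\mathbf y\mid do(\mathbf x),\mathbf t)$. Choose a positive census distribution concentrated near this $\mathbf t$. The population effects then differ, and Lemma 7 applies. □

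*Proof (of Theorem 3).* By Lemma 1, $J^*$ can be computed in polynomial time. By the preceding proof, non-recoverability always has one of two certificates. The first is a consistent diagram with a path as in Lemma 6. The second is a graph equivalent to $J^*$ in which the effect in (b) is not identifiable. Both can be checked in polynomial time by F2 and F3, so the problem is in coNP.

For hardness, let $\Phi$ be a graph supplied with a proper 4-coloring. Deciding whether $\Phi$ is 3-colorable is NP-hard. Indeed, the question is NP-hard for planar graphs (Garey, Johnson, and Stockmeyer 1976), and these can be 4-colored in polynomial time (Robertson et al. 1996).

The census consists of two nodes $r,e$ and a pair $a_p,b_p$ for each vertex $p$ of $\Phi$. The rest of $G$ is as follows:

- There are nodes $k_1,\dots,k_4$, with $X=k_4$. The parents of $k_j$ are $a_p,b_p$ for all $p$ of color $j$.
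- Each pair $\{k_j,a_p\}$ or $\{k_j,b_p\}$ has a new common child, called a *helper*. So does each pair of census nodes belonging to distinct non-adjacent vertices of $\Phi$.
- The parents of $S$ are $r$ and all helpers.
- The parents of $Y$ are $X$ and $e$.

Here $\mathbf B=\mathbf V\setminus\{Y\}$, and $H$ is the same for every proper coloring with at most four colors. No node can be peeled. A helper has the non-adjacent neighbors $r$ and one of its census parents. The node $k_j$ has the non-adjacent neighbors $b_p$ and the helper of $\{k_j,a_p\}$.

Hence $\mathbf R=\{Y\}$ and (b) holds. Families are nonempty and contain neither $Y$ nor $e$. So (a) fails exactly when $\{X\}$ is a family of some explanation.

If $\Phi$ is 3-colorable, repeat the construction with the fourth color unused. This gives an explanation in which $X$ has no parents, so $\{X\}$ is a family.

Conversely, suppose $\{X\}$ is the family of $X$ or of $S$. Each edge $a_p-b_p$ of $H$ must lie in a family. Neither $r$ nor any helper is adjacent to both of its ends. So that family belongs to one of $k_1,\dots,k_4,S$, and contains neither $r$ nor a helper.

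One of these five nodes has the family $\{X\}$. Since there is a directed path from $r$ to $S$, another of them has $r$ or a helper as a parent. The remaining three families must therefore contain all the edges $a_p-b_p$. Each family is a clique of $H$, so the vertices $p$ that it covers are pairwise non-adjacent in $\Phi$. This is a 3-coloring.

Thus the effect is recoverable if and only if $\Phi$ is not 3-colorable. □
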